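\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vecto}{\mathrm{vec}}

\title{A Short Analysis of Experimental Designs for Heteroskedastic Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each arm $x$ in a finite set $\X\subset\R^d$ returns responses with mean $x^\top\theta^*$ and variance $x^\top\Sigma^*x$, where $\theta^*$ and $\Sigma^*$ are unknown. Weltz et al.\ (2023) showed that a two-stage design, \texttt{HEAD}, estimates these variances from $\Gamma$ samples with error of order $\sigma_{\max}^2\sqrt{d^2\log(|\X|/\delta)/\Gamma}$. We give a short, elementary proof of this theorem for the same estimator and the same strictly sub-Gaussian noise. Conditionally on the first stage, the second stage is a correctly specified linear regression, so one Chernoff bound for least squares, applied twice, is enough. No confidence ellipsoid or tail inequality for quadratic forms is needed. A third application of the same bound gives their sample complexity theorem for best-arm and level-set identification. As a by-product, repeating \texttt{HEAD} makes the cost of learning the variances logarithmic, instead of quadratic, in the ratio of the largest variance to the smallest, up to an iterated logarithm.
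\end{abstract}

\section{Introduction}

When some measurements are noisier than others, an efficient experiment takes the noise levels into account. These levels are rarely known in advance, so part of the budget must go to learning them. The usual method is to fit the mean and then regress the squared residuals on the covariates. Its analysis is complicated by the fact that every residual contains the error of the first fit.

Weltz et al.~\cite{weltz} combined this method with G-optimal design. Their central result is a finite-sample error bound for the resulting estimator, \texttt{HEAD} \cite[Theorem 3.1]{weltz}. From it they derive a near-optimal sample complexity bound for an identification algorithm, \texttt{H-RAGE} \cite[Theorem 4.2]{weltz}. This paper proves both theorems from two elementary lemmas, each of which we prove in a few lines.

\subsection{Problem Setting}

Let $\X$ be a finite set of arms spanning $\R^d$. A pull of $x\in\X$ returns
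\begin{equation}\label{eq:model}
y=x^\top\theta^*+\eta,\qquad \E\eta=0,\qquad \E\eta^2=\sigma_x^2:=x^\top\Sigma^*x,\qquad \E e^{s\eta}\le e^{s^2\sigma_x^2/2}\quad(s\in\R),
\end{equation}
where the noise is drawn independently at each pull. This is the strictly sub-Gaussian model of \cite[Appendix B]{weltz}, and it includes Gaussian noise. The vector $\theta^*$ and the positive semidefinite matrix $\Sigma^*$ are unknown. The learner knows bounds $\sigma_{\min}^2\le\sigma_x^2\le\sigma_{\max}^2$ valid for all arms, with $\sigma_{\max}>0$. Section~\ref{sec:var} allows $\sigma_{\min}=0$. Section~\ref{sec:id} assumes $\sigma_{\min}>0$ and writes $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$.

\subsection{Conditioning Removes the Cross Term}

Let $\widehat\theta$ be computed from a first batch of samples and put $u=\widehat\theta-\theta^*$. A squared residual from a second batch equals
\[
(y-x^\top\widehat\theta)^2=(x^\top u)^2+\eta^2-2\eta\,x^\top u .
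\]
The proof in \cite{weltz} bounds the contributions of these three terms separately, and its heaviest tools go to the last one. We leave the square intact and condition on the first batch. The squared residuals are then independent, and
\begin{equation}\label{eq:key}
\E\big[(y-x^\top\widehat\theta)^2\,\big|\,\widehat\theta\,\big]=\sigma_x^2+(x^\top u)^2=x^\top(\Sigma^*+uu^\top)x .
\end{equation}
So they follow an \emph{exact} linear model in the features $xx^\top$, with parameter $\Sigma^*+uu^\top$. Both stages are now ordinary least squares problems on a G-optimal design, and one lemma covers both.

\subsection{Paper Contributions}

\begin{enumerate}
\item \textbf{A Short Proof of the Variance Estimation Theorem.} We prove the \texttt{HEAD} bound for all arms simultaneously, with an explicit constant (Theorem~\ref{thm:head}). The budget need only be large enough to round the designs. Appendices~\ref{app:prelim} and~\ref{app:var} contain the whole argument, and they cite no concentration inequality.
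\item \textbf{One Proof for Both Identification Problems.} The same least squares lemma gives the \texttt{H-RAGE} guarantee for best-arm and level-set identification together (Theorem~\ref{thm:rage}). We also show that a modified burn-in replaces its factor $\kappa^2$ by essentially $\log\kappa$ (Corollary~\ref{cor:log}).
\end{enumerate}
The lower bound \cite[Theorem 4.1]{weltz} is a separate change-of-measure result, which we neither use nor reprove.

\section{Related Work}

\textbf{Variance Estimation from Squared Residuals.} The two algorithms and the two theorems studied here are due to Weltz et al.~\cite{weltz}, and theirs are the only earlier proofs that we know. We keep two ingredients of their analysis: G-optimality controls both the $\ell_2$ and the $\ell_\infty$ norm of the regression weights, and $(x^\top u)^2$ is linear in $xx^\top$. They use the second fact after expanding the square, to simplify one term. Our contribution is to use it before expanding. Mukherjee et al.~\cite{speed} also use the three-term expansion, for policy evaluation under the same variance model. Identity~\eqref{eq:key} itself is just the bias--variance decomposition, which also underlies the spectral estimators for rank-one $\Sigma^*$ in \cite{chaudhuri,baby}. Our two lemmas are textbook Chernoff and Bernstein computations; see \cite[Chapter 2]{wainwright}.

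\medskip\noindent
\textbf{Identification and Variance Adaptation in Linear Bandits.} The elimination scheme and the outline of its analysis come from Fiez et al.~\cite{fiez} for best arms and Mason et al.~\cite{mason} for level sets. Appendix~\ref{app:id} is a compressed form of that argument. More recently, Ezer et al.~\cite{ezer} studied regret under the variance model $x^\top\Sigma^*x$, estimating variances arm by arm from paired pulls, and Zhao et al.~\cite{zhao} gave designs that adapt to observed variances. These works analyze different estimators. The repeated rescaling in Corollary~\ref{cor:log} borrows from iteratively reweighted least squares, as in \cite{baby}, and from the recursive preconditioning of Kamath et al.~\cite{kamath} for private covariance estimation.

\section{Heteroskedastic Variance Estimation}\label{sec:var}

\textbf{Notation.} For a positive semidefinite matrix $V$, let $V^{-1}$ denote the pseudo-inverse. Set $\|a\|_{V^{-1}}^2=a^\top V^{-1}a$ if $a$ lies in the range of $V$, and $\|a\|_{V^{-1}}^2=\infty$ otherwise. In both cases it equals $\sup_p(2p^\top a-p^\top Vp)$, so $V\succeq cU$ with $c>0$ implies $\|a\|^2_{V^{-1}}\le c^{-1}\|a\|^2_{U^{-1}}$. Let $P_\X$ be the set of probability vectors on $\X$.

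Put $\phi_x=\vecto(xx^\top)$, so that $\phi_x^\top\vecto(S)=x^\top Sx$. The half-vectorization used in \cite{weltz} gives the same designs and fitted values. Let $m$ be the dimension of the span of the $\phi_x$. Then $d\le m\le d(d+1)/2$, where the first inequality holds because linearly independent arms have linearly independent $\phi_x$.

\medskip\noindent
\textbf{The Estimator.} Algorithm~\ref{alg:head} restates \texttt{HEAD}. Each stage has features $a_x$ spanning a space of dimension $k$, namely $(a_x,k)=(x,d)$ or $(\phi_x,m)$. It pulls a list of arms $(x_t)$, fixed in advance, obtained by rounding a G-optimal design for these features. We use only one property of this list, the leverage bound
\begin{equation}\label{eq:lev}
\max_{x\in\X}\|a_x\|_{V^{-1}}^2\le\frac{\rho k}{\Gamma/2},\qquad V=\sum_t a_{x_t}a_{x_t}^\top .
\end{equation}
Here $\rho$ is the loss from rounding. Rounding up gives $\rho=1$ for every $\Gamma$. The budget-preserving scheme adopted in \cite{weltz} gives $\rho=3$ once $\Gamma\ge90m$. See Appendix~\ref{app:design}.

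\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{arms $\X$, an even budget $\Gamma$, bounds $\sigma_{\min}^2,\sigma_{\max}^2$}
\textbf{Stage 1.} Pull a rounded G-optimal allocation of budget $\Gamma/2$ for the features $x$. Regress $y_t$ on $x_t$ by least squares to get $\widehat\theta$.\;
\textbf{Stage 2.} Pull a rounded G-optimal allocation of budget $\Gamma/2$ for the features $\phi_x$. Using these new samples, regress $(y_t-x_t^\top\widehat\theta)^2$ on $\phi_{x_t}$ by least squares to get $\vecto(\widehat\Sigma)$.\;
\KwOut{for each arm, the point $\widehat\sigma_x^2$ of $[\sigma_{\min}^2,\sigma_{\max}^2]$ nearest to $x^\top\widehat\Sigma x$}
\caption{\texttt{HEAD} \cite{weltz}}\label{alg:head}
\end{algorithm}

\begin{theorem}\label{thm:head}
Let $\delta\in(0,1)$, and let both stages of Algorithm~\ref{alg:head} satisfy \eqref{eq:lev}. With probability at least $1-\delta/2$,
\[
\max_{x\in\X}|\widehat\sigma_x^2-\sigma_x^2|\le26\,\sigma_{\max}^2\sqrt{\frac{\rho\,m\log(8|\X|/\delta)}{\Gamma}} .
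\]
\end{theorem}

The proof is in Appendix~\ref{app:var}. Since $m\le d^2$, the theorem implies the explicit bound $28\,\sigma_{\max}^2\sqrt{\rho d^2\log(12|\X|/\delta)/\Gamma}$ obtained in \cite[Appendix D.2]{weltz}. It does not need their hypothesis $\Gamma=\Omega(\sigma_{\max}^2d^2\log(|\X|/\delta))$, and the $\phi_x$ need not span all symmetric matrices.

\begin{remark}\label{rem:power}
The display in \cite[Theorem 3.1]{weltz} has $\sigma_{\max}^2$ under the square root. Its proof and its later use have $\sigma_{\max}^4$ there, as we do. For $\sigma_{\max}\le1$ our bound implies the displayed one. For unrestricted $\sigma_{\max}$ the displayed form cannot hold with an absolute constant (Remark~\ref{rem:example}), so we read it as a misprint.
\end{remark}

\noindent
\textbf{Comparison of the Proofs.} The proof in \cite[Appendix D.2]{weltz} applies a sub-Gaussian bound to the term $(x^\top u)^2$ and a Bernstein bound to the term $\eta^2$. It splits the cross term into two factors by the Cauchy--Schwarz inequality. One factor needs a confidence ellipsoid for $\widehat\theta$, which rests on a covering argument. The other needs a tail inequality for sub-Gaussian quadratic forms, together with trace, Frobenius norm and spectral norm estimates. The three bounds are then merged using the hypothesis on $\Gamma$. In our proof, the first two bounds become two uses of one lemma, and all the remaining steps disappear. The only price is that Lemma~\ref{lem:square} treats $(\eta-c)^2$ in place of $\eta^2$, using $(\eta-c)^2\le2\eta^2+2c^2$.

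\section{Adaptive Experimentation with Estimated Variances}\label{sec:id}

\subsection{Objectives and Their Complexity}

Let $\Z\subset\R^d$ be a finite set of items. We treat two objectives in a common notation.
\begin{enumerate}
\item \emph{Best-arm identification} (\texttt{BAI}). Find the maximizer $z^*$ of $z^\top\theta^*$ over $\Z$, assumed unique, with $|\Z|\ge2$. Put $z_0=z^*$ and $b=0$.
\item \emph{Level-set identification} (\texttt{LS}). Given $\alpha$, find $\{z\in\Z:z^\top\theta^*>\alpha\}$, assuming that no item has value exactly $\alpha$. Put $z_0=0$ and $b=\alpha$.
\end{enumerate}
The gap of an item is $\Delta_z=|(z-z_0)^\top\theta^*-b|$, and $\Delta$ is the smallest positive gap. The complexity of the instance is
\[
\psi^*=\min_{\lambda\in P_\X}\ \max_{z\in\Z:\,\Delta_z>0}\frac{\|z-z_0\|^2_{A(\lambda)^{-1}}}{\Delta_z^2},\qquad A(\lambda)=\sum_{x\in\X}\lambda_x\frac{xx^\top}{\sigma_x^2}.
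\]
We follow two conventions from the proofs in \cite[Appendices E and F]{weltz}: all gaps are at most $2$, and for \texttt{LS} both $\psi^*$ and $\Delta$ involve the items on either side of the threshold.

\subsection{Adaptive Designs with Unknown Variance}

Algorithm~\ref{alg:rage} restates \texttt{H-RAGE} in the form analyzed in those appendices, with an explicit burn-in budget. We write $\widehat A(\lambda)$ for $A(\lambda)$ with $\widehat\sigma_x^2$ in place of $\sigma_x^2$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\X$, $\Z$, $\delta\in(0,1)$, bounds $\sigma_{\min}^2,\sigma_{\max}^2$, the objective}
Run Algorithm~\ref{alg:head} with $\rho=3$ and $\Gamma=2\lceil4056\,\kappa^2m\log(8|\X|/\delta)\rceil$. Set $\Z_1=\Z$.\;
\For{$\ell=1,2,\dots$, as long as $|\Z_\ell|>1$ \emph{(\texttt{BAI})} or $\Z_\ell\ne\emptyset$ \emph{(\texttt{LS})}}{
Let $\V_\ell=\{z-z':z,z'\in\Z_\ell\}$ for \texttt{BAI} and $\V_\ell=\Z_\ell$ for \texttt{LS}.\;
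Let $\lambda_\ell$, supported on at most $m+1$ arms, attain $q_\ell=\min_{\lambda\in P_\X}\max_{v\in\V_\ell}\|v\|^2_{\widehat A(\lambda)^{-1}}$.\;
Set $\epsilon_\ell=2^{-\ell}$, $L_\ell=\log(8\ell^2|\Z|/\delta)$ and $\tau_\ell=3\epsilon_\ell^{-2}q_\ell L_\ell$.\;
Pull each arm $\lceil\tau_\ell\lambda_{\ell,x}\rceil$ times. Regress $y_t/\widehat\sigma_{x_t}$ on $x_t/\widehat\sigma_{x_t}$ over these pulls to get $\widehat\theta_\ell$.\;
\texttt{BAI}: discard each $z\in\Z_\ell$ with $\max_{z'\in\Z_\ell}(z'-z)^\top\widehat\theta_\ell>\epsilon_\ell$.\;
\texttt{LS}: discard each $z\in\Z_\ell$ with $|z^\top\widehat\theta_\ell-\alpha|>\epsilon_\ell$, labeling it by the sign of $z^\top\widehat\theta_\ell-\alpha$.\;
Let $\Z_{\ell+1}$ be the set of remaining items.\;
}
\KwOut{the remaining item (\texttt{BAI}) or the positively labeled items (\texttt{LS})}
\caption{\texttt{H-RAGE} \cite{weltz}}\label{alg:rage}
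\end{algorithm}

\begin{theorem}\label{thm:rage}
Let $R=\lceil\log_2(4/\Delta)\rceil$. For either objective, with probability at least $1-\delta$, Algorithm~\ref{alg:rage} returns the correct answer after at most
\[
288\,\psi^*R\log(8R^2|\Z|/\delta)+(R+1)(m+1)+\Gamma
\]
pulls, where $\Gamma=\mathcal O(\kappa^2d^2\log(8|\X|/\delta))$ is the burn-in budget.
\end{theorem}

These are the three terms of \cite[Theorem 4.2]{weltz}. The proof, in Appendix~\ref{app:id}, bounds the cost of each round by evaluating that round's design problem at the design attaining $\psi^*$. This one substitution replaces the comparison lemmas for minimax problems and the averaging over rounds in \cite{weltz}, and it covers both objectives. The burn-in enters only through the event
\begin{equation}\label{eq:ratio}
\tfrac23\,\sigma_x^2\le\widehat\sigma_x^2\le\tfrac32\,\sigma_x^2\qquad\text{for all }x\in\X .
\end{equation}
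Because the model~\eqref{eq:model} is preserved by rescaling the arms, this event can be secured much more cheaply when $\kappa$ is large.

\begin{corollary}\label{cor:log}
Let $K=\lceil\log_4(6\kappa)\rceil$. With probability at least $1-\delta/2$, a sequence of $K$ calls to \texttt{HEAD} on rescaled arms achieves \eqref{eq:ratio}, using $\mathcal O(Kd^2\log(8K|\X|/\delta))$ pulls in total. With this burn-in, Theorem~\ref{thm:rage} holds with that number of pulls in place of $\Gamma$.
\end{corollary}

\section{Conclusion}

Given the first stage of \texttt{HEAD}, the error in the fitted mean is a rank-one shift of the parameter estimated in the second stage. The variance estimation theorem and the identification theorem of \cite{weltz} therefore reduce to three uses of one least squares bound. We do not know whether the logarithmic dependence on $\kappa$ that remains in Corollary~\ref{cor:log} is necessary.

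\appendix

\section{Background on Designs and Rounding}\label{app:design}

The following standard facts specify the allocations in the two algorithms, as they do in \cite{weltz}. Let the features $a_x$ span a space of dimension $k$, and define $g(\lambda)=\max_x\|a_x\|^2_{B(\lambda)^{-1}}$ with $B(\lambda)=\sum_x\lambda_xa_xa_x^\top$. A G-optimal design is a minimizer of $g$ over $P_\X$. The Kiefer--Wolfowitz theorem \cite{kw} states that the minimum is $k$. Let $n=\Gamma/2$.

\begin{itemize}
\item Pulling each arm $\lceil n\lambda_x\rceil$ times gives $V\succeq nB(\lambda)$. For a G-optimal $\lambda$ this yields \eqref{eq:lev} with $\rho=1$. The number of pulls is at most $n$ plus the size of the support of $\lambda$.
\item For $\epsilon\in(0,1/3]$ and $n\ge5k/\epsilon^2$, \cite[Theorem 2.1]{allenzhu} rounds any $\lambda$ with $g(\lambda)<\infty$, in polynomial time, to a list of at most $n$ arms with $\max_x\|a_x\|^2_{V^{-1}}\le(1+6\epsilon)g(\lambda)/n$. For a G-optimal $\lambda$ this yields \eqref{eq:lev} with $\rho=1+6\epsilon$, and in particular with $\rho=3$ when $n\ge45k$.
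\item For positive weights $c_x$, the matrix $\sum_x\lambda_xc_xxx^\top$ is a convex combination of points in a space of dimension $m$. By Carath\'eodory's theorem, some design supported on at most $m+1$ arms gives the same matrix.
\end{itemize}
The last fact provides the sparse designs of Algorithm~\ref{alg:rage}. In a burn-in, Stage 2 uses the second rounding, and Stage 1 either does the same or rounds up a sparse design. A call to \texttt{HEAD} then makes at most $\Gamma+m+1$ pulls.

\begin{remark}
If running time is ignored, a list satisfying \eqref{eq:lev} can be obtained without \cite{kw} or \cite{allenzhu}, by a known exchange argument (see \cite{bhaskara}). Work in the span of the features, let $n\ge2k$, and choose a list of $n$ arms maximizing $\det V$. Append any arm $x$ and put $U=V+a_xa_x^\top$. Deleting an entry $a$ from the longer list multiplies $\det U$ by $1-a^\top U^{-1}a$. The $n+1$ numbers $a^\top U^{-1}a$ sum to $k$, and by maximality the one for $a_x$ is the smallest. That number is $p/(1+p)$, where $p=\|a_x\|^2_{V^{-1}}$. Hence $p\le k/(n+1-k)\le2k/n$.
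\end{remark}

\section{Technical Preliminaries}\label{app:prelim}

The first lemma is the Chernoff bound for least squares. Its second case says that when all leverages are small, the moment generating function of the noise matters only near zero.

\begin{lemma}\label{lem:ls}
Let $Y_t=a_t^\top\beta+\xi_t$ for finitely many fixed vectors $a_t$ and independent $\xi_t$. Put $V=\sum_ta_ta_t^\top$ and $\widehat\beta=V^{-1}\sum_ta_tY_t$. Let $h,\nu,r>0$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\E e^{s\xi_t}\le e^{\nu^2s^2/2}$ for all $t$ and all $s\in\R$;
\item[(ii)] $\E e^{s\xi_t}\le e^{\nu^2s^2/2}$ for all $t$ and all $|s|\le r/\nu$, and $\|a_t\|^2_{V^{-1}}\le h$ for all $t$.
\end{enumerate}
Then every fixed $a$ with $\|a\|^2_{V^{-1}}\le h$ satisfies $\Prob\big(|a^\top(\widehat\beta-\beta)|>\nu r\big)\le2e^{-r^2/(2h)}$.
\end{lemma}

\begin{proof}
Since $a$ lies in the range of $V$, we have $a^\top(\widehat\beta-\beta)=\sum_tw_t\xi_t$ with $w_t=a^\top V^{-1}a_t$, and $\sum_tw_t^2=\|a\|^2_{V^{-1}}\le h$. Let $\gamma=r/(\nu h)$. In case (ii), the Cauchy--Schwarz inequality gives $|w_t|\le h$, so $|\gamma w_t|\le r/\nu$. In both cases, therefore, the hypothesis applies at $s=\pm\gamma w_t$. For either sign, Markov's inequality gives
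\[
\Prob\Big(\pm\sum_tw_t\xi_t>\nu r\Big)\le e^{-\gamma\nu r}\prod_t\E e^{\pm\gamma w_t\xi_t}\le e^{-\gamma\nu r+\nu^2\gamma^2h/2}=e^{-r^2/(2h)}.\qedhere
\]
\end{proof}

The second lemma verifies the moment condition in (ii) for a squared residual.

\begin{lemma}\label{lem:square}
Suppose that $\E e^{s\eta}\le e^{s^2/2}$ for all $s\in\R$, and let $Y=(\eta-c)^2$ for a constant $|c|\le1$. Then $\E e^{s(Y-\E Y)}\le e^{64s^2}$ for $|s|\le1/8$.
\end{lemma}

\begin{proof}
Let $G$ be an independent standard normal variable. Integrating in the two possible orders gives $\E e^{\eta^2/4}=\E e^{G\eta/\sqrt2}\le\E e^{G^2/4}=\sqrt2$. The variable $W=Y/8$ satisfies $0\le W\le(\eta^2+1)/4$, so $\E e^W\le\sqrt2\,e^{1/4}<2$. For $|p|\le1$, comparing power series gives $e^{pW}\le1+pW+p^2(e^W-1)$. Hence $\E e^{pW}\le1+p\,\E W+p^2\le e^{p\,\E W+p^2}$. Take $p=8s$.
\end{proof}

\section{Proof of Variance Estimation}\label{app:var}

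\begin{proof}[Proof of Theorem~\ref{thm:head}]
Dividing all responses by $\sigma_{\max}$, we may assume $\sigma_{\max}=1$. By \eqref{eq:lev} and $d\le m$, every leverage in either stage is at most $h=2\rho m/\Gamma$. Put $r=\sqrt{2h\log(8|\X|/\delta)}$, so that $2|\X|e^{-r^2/(2h)}=\delta/4$. The claimed bound is $13r$. Since $\widehat\sigma_x^2$ and $\sigma_x^2$ both lie in $[0,1]$, we may assume $r\le1$.

\textbf{Stage 1.} Let $u=\widehat\theta-\theta^*$. By Lemma~\ref{lem:ls}(i) with $\nu=1$ and a union bound, with probability at least $1-\delta/4$,
\[
|x^\top u|\le r\le1\qquad\text{for all }x\in\X .
\]

\textbf{Stage 2.} Condition on any such outcome of Stage 1. The responses $Y_t=(\eta_t-x_t^\top u)^2$ of the second regression are independent, and by \eqref{eq:key} their means are $\phi_{x_t}^\top\vecto(\Sigma^*+uu^\top)$. By Lemma~\ref{lem:square}, the errors $Y_t-\E Y_t$ satisfy Lemma~\ref{lem:ls}(ii) with $\nu=12$, because $64\le12^2/2$ and $r/12\le1/8$. So with conditional probability at least $1-\delta/4$,
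\[
|x^\top(\widehat\Sigma-\Sigma^*-uu^\top)x|\le12r\qquad\text{for all }x\in\X .
\]

With probability at least $1-\delta/2$ both displays hold, and then $|x^\top\widehat\Sigma x-\sigma_x^2|\le12r+r^2\le13r$ for every arm. Projecting onto an interval that contains $\sigma_x^2$ does not increase the error.
\end{proof}

The next two remarks complete the comparison with \cite{weltz} and are not used elsewhere.

\begin{remark}
Appendix D.2 of \cite{weltz} also notes that, for one fixed arm, the term $\log|\X|$ can be dropped when $|\X|<\delta^{-(d-1)}$. The proof above gives this too. Take $h=2\rho d^2/\Gamma$ and $r=\sqrt{2h\log(8/\delta)}$. The Stage 1 leverages are at most $h/d$, so that stage fails with probability at most $2|\X|(\delta/8)^d\le\delta/4$. Stage 2 then needs no union bound.
\end{remark}

\begin{remark}\label{rem:example}
To justify Remark~\ref{rem:power}, take $d=1$, $\X=\{1,2,3\}$, Gaussian noise and $\Sigma^*=c^2$, with $\sigma_{\min}=c$ and $\sigma_{\max}=3c$. Both stages pull only the arm $3$. Before projection, the estimate for the arm $2$ is $4/9$ times the average squared residual, and this average differs from the average of the $\eta_t^2$ by $\mathcal O_P(1/\Gamma)$. By the central limit theorem, $\sqrt\Gamma\,(\widehat\sigma_2^2-\sigma_2^2)$ converges in law to $\mathcal N(0,64c^4)$. For any constant $C$, the probability that $|\widehat\sigma_2^2-\sigma_2^2|\le C\sigma_{\max}/\sqrt\Gamma$ thus tends to $\Prob(|\mathcal N(0,1)|\le3C/(8c))$, which is arbitrarily small for large $c$.
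\end{remark}

\section{Proofs of Best-Arm and Level-Set Identification}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{thm:rage}]
The burn-in makes at most $\Gamma+m+1$ pulls, and $\Gamma\ge3\cdot52^2\kappa^2m\log(8|\X|/\delta)$. By Theorem~\ref{thm:head}, with probability at least $1-\delta/2$, every arm has $|\widehat\sigma_x^2-\sigma_x^2|\le\sigma_{\min}^2/2$. Both $\widehat\sigma_x^2$ and $\sigma_x^2$ are at least $\sigma_{\min}^2$, so \eqref{eq:ratio} follows. Condition on any burn-in outcome satisfying \eqref{eq:ratio}.

Call the state before round $\ell$ \emph{good} if $\Delta_z\le4\epsilon_\ell$ for all $z\in\Z_\ell$ and no mistake has been made. A mistake means discarding $z^*$ for \texttt{BAI}, or assigning a wrong label for \texttt{LS}. The initial state is good because all gaps are at most $2$. Condition on the history before a round $\ell$ that begins in a good state.

\textbf{Sample complexity of the round.} Let $\lambda^*$ attain $\psi^*$. Every $z\in\Z_\ell$ has $\|z-z_0\|_{A(\lambda^*)^{-1}}\le\Delta_z\sqrt{\psi^*}\le4\epsilon_\ell\sqrt{\psi^*}$. Each $v\in\V_\ell$ is one such vector $z-z_0$ or a difference of two. Since $\widehat A(\lambda^*)\succeq\frac23A(\lambda^*)$ by \eqref{eq:ratio},
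\[
q_\ell\le\tfrac32\max_{v\in\V_\ell}\|v\|^2_{A(\lambda^*)^{-1}}\le\tfrac32(8\epsilon_\ell)^2\psi^*=96\,\epsilon_\ell^2\psi^* .
\]
So the round makes at most $\tau_\ell+m+1\le288\,\psi^*L_\ell+m+1$ pulls.

\textbf{Correctness of the round.} By \eqref{eq:ratio}, the noise variables $\eta_t/\widehat\sigma_{x_t}$ satisfy Lemma~\ref{lem:ls}(i) with $\nu^2=3/2$. The Gram matrix of the regression satisfies $V\succeq\tau_\ell\widehat A(\lambda_\ell)$. For $z\in\Z_\ell$ with $z\ne z_0$ we have $z-z_0\in\V_\ell$, so $\|z-z_0\|^2_{V^{-1}}\le q_\ell/\tau_\ell=\epsilon_\ell^2/(3L_\ell)$. Apply the lemma with this value of $h$ and with $r=\epsilon_\ell/\nu$. Except with probability $2|\Z|e^{-L_\ell}=\delta/(4\ell^2)$,
\begin{equation}\label{eq:acc}
|(z-z_0)^\top(\widehat\theta_\ell-\theta^*)|\le\epsilon_\ell\qquad\text{for all }z\in\Z_\ell .
\end{equation}
Suppose that \eqref{eq:acc} holds. For \texttt{BAI}, it gives $(z^*-z)^\top\widehat\theta_\ell\ge\Delta_z-\epsilon_\ell$ for all $z\in\Z_\ell$. For \texttt{LS}, it shows that $z^\top\widehat\theta_\ell-\alpha$, multiplied by the correct sign, is at least $\Delta_z-\epsilon_\ell$. This lower bound is always at least $-\epsilon_\ell$, so no mistake is made. It exceeds $\epsilon_\ell$ when $\Delta_z>2\epsilon_\ell=4\epsilon_{\ell+1}$, so all such items are discarded. Hence the next state is good.

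\textbf{All rounds.} Except with probability $\delta/2+\sum_{\ell\ge1}\delta/(4\ell^2)<\delta$, event \eqref{eq:ratio} holds and every state reached is good. Since $4\epsilon_{R+1}<\Delta$, no item with a positive gap survives round $R$. The algorithm therefore stops within $R$ rounds with the correct answer. Adding the costs of the rounds and the burn-in proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $\Gamma_0$ be the least even integer that is at least $3\cdot208^2\,m\log(8K|\X|/\delta)$. Start with $v_x=\sigma_{\max}^2$ for every arm, and repeat the following step $K$ times. Run \texttt{HEAD} with budget $\Gamma_0$, $\rho=3$ and variance bounds $0$ and $1$ on the arms $x/\sqrt{v_x}$, still indexed by $\X$, using the responses $y/\sqrt{v_x}$. If its outputs are $s_x$, replace $v_x$ by $v_x'=v_x(s_x+1/8)>0$.

Suppose that $v_x\ge\sigma_x^2$ for all arms before a step, as is true initially. Conditionally on the past, the rescaled problem satisfies \eqref{eq:model} with the same $\theta^*$, $\Sigma^*$ and $m$, and with variances $\sigma_x^2/v_x\le1$. Theorem~\ref{thm:head} gives $|s_x-\sigma_x^2/v_x|\le1/8$ for all arms, except with probability $\delta/(2K)$. In that case
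\[
\sigma_x^2\le v_x'\le\sigma_x^2+v_x/4 .
\]
By induction, with probability at least $1-\delta/2$, the final values satisfy $\sigma_x^2\le v_x\le\frac43\sigma_x^2+4^{-K}\sigma_{\max}^2\le\frac32\sigma_x^2$. Thus $\widehat\sigma_x^2=v_x$ satisfies \eqref{eq:ratio}, at a cost of at most $K(\Gamma_0+m+1)$ pulls. The proof of Theorem~\ref{thm:rage} uses no other property of the estimates.
\end{proof}

\end{document}
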